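\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\res}{Res}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}
\title[Local regret without Lipschitz smoothness]{Optimal Local Regret in Stochastic Non-Convex Learning without Lipschitz Smoothness}
\author{Claude}
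\date{Autonomous unpublished manuscript}

\begin{abstract}
In composite online non-convex problems with horizon $T$ and window length $w$, the optimal local regret $O(T/w^2)$ is known to be attainable when the losses have Lipschitz gradients. We remove this assumption and determine what its removal costs. For $\nu$-H\"older gradients and a first-order oracle of variance $\sigma^2$, optimal regret takes $\Theta(w^{\max\{1/\nu,\,1+1/(2\nu)\}}+\sigma^2w^{2+1/\nu})$ calls per round if $\nu\neq1/2$. At $\nu=1/2$ the first term acquires a factor between $\sqrt{\log w}$ and $\log^2w$. For losses that are only Lipschitz, with stationarity measured at Goldstein radius $\rho$, it takes $\Theta((1+\sigma^2)w^2/\rho)$ calls per round. Our methods keep to these budgets in every round, against adaptive adversaries. The lower bounds hold for the expected total number of calls of any randomized learner.
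\end{abstract}
\maketitle

\section{Introduction}

A learner facing non-convex losses cannot efficiently compete with the best fixed decision. It can, however, play points that are nearly stationary for the average of the last $w$ losses. The accumulated squared residual is called the \emph{local regret}, and its min-max order over $T$ rounds is $T/w^2$.

The first-order methods that attain this order rely on Lipschitz continuous gradients. They allow non-smoothness only in a convex term that is known in advance and never changes. This excludes, for instance, robust regression with a non-linear model and networks with ReLU units.

Two obstacles stand in the way of a general result. First, the gradient of the window average must be tracked to accuracy $1/w$, and the usual recursive estimators draw their efficiency from smoothness. Second, the adversary can release a whole window's worth of descent in one round, and the regret charges the \emph{square} of the residual left at the end of that round. We deal with both.

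\para{Related work}
Local regret is due to \citet{HSZ}. They proved an $\Omega(T/w^2)$ lower bound with linear losses, and matched it for smooth losses using $O(Tw^2)$ exact gradients, or $O(Tw^{5/3})$ without constraints. Our starting point is the work of \citet{HMC}, whose main result (Theorem~4.2 there) extends the regret bound to smooth losses with a convex regularizer, given an oracle whose variance decays as $1/w^2$. \citet{GZL} study restricted feedback, and \citet{H26} studies a regret without a window. \citet{JPX} treat a structured non-smooth class, differences of convex functions composed with smooth maps, by solving convex subproblems built from that structure.

We use several ideas from offline optimization. Recursive gradient estimators are analyzed by \citet{FLLZ}; nested and tree-shaped versions appear in \citet{ZXG} and \citet{ABG}. Treating a H\"older gradient as an inexact Lipschitz one is standard \citep{N15,D17}. For Lipschitz functions, \citet{ZLJ} gave finite-time guarantees for the stationarity notion of \citet{G77}, and \citet{CMO} obtained the rate $\rho^{-1}\eps^{-3}$ by letting an online learner choose the steps. Their conversion was extended to composite problems by \citet{LTY}, and \citet{BK} treat constraints.

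Offline lower bounds rest on the chains of \citet{CDHS}. They are known for noisy oracles \citep{ACD}, for finite sums of individually smooth functions \citep{PTJ}, and for Goldstein stationarity with exact gradients \citep{K26}. Our exponents at the smooth and the Lipschitz endpoints correspond to those offline rates, which we do not claim as new.

\para{Our contributions}
We prove that $O(T/w^2)$ local regret is attainable for every H\"older exponent $\nu\in[0,1]$, where $\nu=0$ stands for Lipschitz losses and the Goldstein residual. Table~\ref{tab} gives the cost.
\begin{itemize}
\item For $\nu>0$ we keep the regret measure of \citet{HMC}. The variance of the oracle is arbitrary and does not enter the regret bound.
\item For $\nu=0$ we give a prox-grad method that adjusts the length of its own passes. Its \emph{squared} residual is bounded \emph{linearly} by the decrease of the objective, which permits a fixed budget per round.
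\item We prove matching lower bounds along the trade-off between regret and oracle calls, with a logarithmic gap only at $\nu=1/2$. They come from one recursive chain whose H\"older constant does not grow with its length.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Losses & Calls per round for $O(T/w^2)$ regret\\
\midrule
$1/2<\nu\le1$ & $\Theta(w^{1+1/(2\nu)}+\sigma^2w^{2+1/\nu})$\\
$\nu=1/2$ & $\Omega(w^2\sqrt{\log w}+\sigma^2w^4)$ and $O(w^2\log^2w+\sigma^2w^4)$\\
$0<\nu<1/2$ & $\Theta(w^{1/\nu}+\sigma^2w^{2+1/\nu})$\\
$\nu=0$, radius $\rho$ & $\Theta((1+\sigma^2)w^2/\rho)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Dimension-free oracle complexity (Corollary~\ref{cor:main}).}\label{tab}
\end{table}

\section{Problem setup}

\subsection{Statement of the problem and blanket assumptions}
In round $t\in[T]$ the learner plays $x_t$ and then meets the loss $f_t+g$. The function $g:\R^n\to\R_+\cup\{\infty\}$ is proper, convex, lower semicontinuous and known. We write $\X=\dom g$ and set $f_t\equiv0$ for $t\le0$. For constants $M,G,H>0$ and $\nu\in[0,1]$, we assume the following for all $x,y\in\X$.
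\begin{enumerate}
\item[(A1)] $|f_t(x)|\le M$, and a point $y^0$ with $g(y^0)\le M$ is given.
\item[(A2)] There is a Borel field $\nabla f_t$ with $\|\nabla f_t(x)\|\le G$ and
\[f_t(y)-f_t(x)=\int_0^1\ip{\nabla f_t(x+s(y-x))}{y-x}\,ds.\]
\item[(A3)] If $\nu>0$, then $\|\nabla f_t(x)-\nabla f_t(y)\|\le H\|x-y\|^\nu$.
\end{enumerate}
Assumption (A2) holds for differentiable Lipschitz functions, and for Borel selections of Clarke subgradients of Lipschitz semi-algebraic functions \citep{BP}.

After round $t$, the learner may call a stochastic first-order oracle (SFO) at any $x\in\X$ and any index $i\le t$. Using a fresh seed, the oracle returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$. In our upper bounds, $f_t$ may depend on the entire past, including $x_t$.

\subsection{Motivating applications}
For a smooth model $\phi_t$ on a compact set, the robust regression loss $|\phi_t(x)-b_t|^{1+\nu}$ with $0<\nu<1$ satisfies (A3), but its gradient is in general not Lipschitz. The case $\nu=0$ covers ReLU networks with bounded weights and hinge loss, and traffic assignment with continuous piecewise polynomial latencies.

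\subsection{Local regret minimization}
Fix $w\in[T]$ and $\eta>0$. The window average and the prox residual are
\[S_t=\frac1w\sum_{i=t-w+1}^tf_i,\qquad \mathcal P_\eta(x;d)=\frac{x-\prox_{\eta g}(x-\eta d)}\eta,\]
and $\nabla S_t$ is the average of the fields $\nabla f_i$. For $\rho\ge0$, let $\partial_\rho S(x)=\conv\{\nabla S(y):y\in\X,\ \|y-x\|\le\rho\}$, and define
\[\reg_w(T)=\sum_{t=1}^T\ \inf_{d\in\partial_\rho S_t(x_t)}\|\mathcal P_\eta(x_t;d)\|^2.\]
\emph{Whenever $\nu>0$ we take $\rho=0$}, which gives exactly the regret of \citet{HMC}. For $\nu=0$ we take $\rho>0$, since points with small subgradients cannot then be found in finite time \citep{ZLJ}. The $\Omega(T/w^2)$ bound of \citet{HSZ} uses linear losses, so it applies to every $\nu$ and $\rho$.

Our upper bounds are proved for the residual
\[\res(x;S)=\dist\big(0,\partial_\rho S(x)+\partial g(x)\big),\]
which dominates the prox residual for all $\eta$ at once. They involve the variation
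\[\bar V_w=\sum_{t=1}^T\sup_{x\in\X}\|\nabla f_t(x)-\nabla f_{t-w}(x)\|^2\le4G^2T.\]

\begin{remark}\label{rem:V}
\citet{HMC} place the supremum outside the sum, but the quantity their proof produces is $\sum_t\|\nabla f_t(x_t)-\nabla f_{t-w}(x_t)\|^2$. When $\rho=0$ and the learner updates in every round, our bound also holds with this sum in place of $\bar V_w$.
\end{remark}

\section{The multi-scale prox-grad method for H\"older losses}\label{sec:holder}

Both of our methods use the outer loop of Algorithm~\ref{alg:outer}. Its solver returns two points: one to be played, and one from which the next update resumes.

\begin{algorithm}[ht]
\caption{Time-smoothed outer loop}\label{alg:outer}
\textbf{Input.} Update period $h\in[w]$, accuracy $\delta>0$, a solver.\\
\textbf{General step.} For $u=0,1,\dots,\lceil T/h\rceil-1$, after round $uh$:
\begin{enumerate}
\item Run the solver on $S=S_{uh}$ from $y^u$, obtaining a pair $(x,y^{u+1})$;
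\item Play $x$ in rounds $uh+1,\dots,\min\{uh+h,T\}$.
\end{enumerate}
\end{algorithm}

For $\nu>0$, the solver corrects its gradient estimate on every dyadic time scale. A correction spanning $2^\ell$ steps has variance proportional to $4^{\nu\ell}$, and its cost is shared among $2^\ell$ steps. Long spans therefore dominate the cost if $\nu>1/2$, and short spans do if $\nu<1/2$. Set
\[\zeta=\delta/7,\qquad L=H^{1/\nu}\zeta^{1-1/\nu},\qquad\gamma=1/(4L),\qquad m=\min\{w,\lceil G^2/\zeta^2\rceil\}.\]
Let $q=2^J$ be the least power of two with $q\ge m^{1/(2\nu)}$, and let $K$ be the least multiple of $q$ with $K\ge64LMh/(w\delta^2)$. For $0\le\ell<J$, put
\[a_\ell=4^{\nu\ell}+2\sigma^2/\zeta^2,\qquad A=\sum_{\ell<J}\sqrt{a_\ell2^{-\ell}},\qquad b_\ell=\big\lceil A\sqrt{a_\ell2^\ell}\,\big\rceil.\]
A \emph{fresh estimate} of $\nabla S(y)$ is the cheaper of two averages. The first uses $\max\{1,\lceil\sigma^2/(w\zeta^2)\rceil\}$ calls for each loss in the window. The second uses $\lceil(G^2+\sigma^2)/\zeta^2\rceil$ calls with uniform indices in the window. Both are unbiased with variance at most $\zeta^2$, and the cheaper takes at most $m+1+\sigma^2/\zeta^2$ calls.

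\begin{algorithm}[ht]
\caption{Multi-scale prox-grad solver}\label{alg:holder}
\textbf{Input.} Window average $S$, starting point $y_0$.\\
\textbf{General step.} For $k=0,\dots,K-1$:
\begin{enumerate}
\item If $q$ divides $k$, let $v_k$ be a fresh estimate of $\nabla S(y_k)$;
\item Otherwise, let $2^\ell$ be the largest power of two dividing $k$. Draw $b_\ell$ independent uniform indices from the window, and query each at $y_k$ and at $y_{k-2^\ell}$. Let $v_k$ be $v_{k-2^\ell}$ plus the average of the $b_\ell$ differences;
\item Set $y_{k+1}=\prox_{\gamma g}(y_k-\gamma v_k)$.
\end{enumerate}
\textbf{Output.} $(y_j,y_K)$, with $j$ uniform in $[K]$.
\end{algorithm}

\begin{theorem}[Local regret minimization]\label{thm:hreg}
Let $\nu\in(0,1]$ and $\rho=0$. For all $\delta>0$ and $\sigma\ge0$, Algorithm~\ref{alg:outer} with the solver of Algorithm~\ref{alg:holder} satisfies
\begin{equation}\label{eq:reg}
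\E[\reg_w(T)]\le12\delta^2T+\frac{2h^2}{w^2}\,\E[\bar V_w].
\end{equation}
\end{theorem}

\begin{theorem}[Oracle queries]\label{thm:hcalls}
Let $\Lambda_\nu(m)$ equal $m^{1-1/(2\nu)}$ for $\nu>1/2$, $\log^2(2m)$ for $\nu=1/2$, and $1$ for $\nu<1/2$. Every run of Algorithm~\ref{alg:holder} makes at most
\[C_\nu\Big(\frac{hMH^{1/\nu}}{w\,\delta^{1+1/\nu}}+m^{1/(2\nu)}\Big)\Big(\Lambda_\nu(m)+\frac{\sigma^2}{\delta^2}\Big)\]
SFO calls, where $C_\nu$ depends only on $\nu$.
\end{theorem}

Both theorems remain valid with $G=\infty$ and $m=w$. Taking $\nu=1$, $h=1$ and $\delta$ proportional to $1/w$ therefore recovers the regret guarantee of \citet{HMC}, read as in Remark~\ref{rem:V}, without its noise term. The proofs are in Appendix~\ref{app:holder}.

\section{The self-adjusting prox-grad method for Lipschitz losses}\label{sec:lip}

Now let $\nu=0$ and $\Gamma^2=G^2+\sigma^2$. The analysis of \citet{CMO} bounds the expected residual by an affine function of the decrease $\Delta$ of the objective. Squaring such a bound produces $\Delta^2$, which does not telescope: $\Delta$ is of order $M/w$ in an average round, but it may be of order $M$ once per window. We therefore shorten the passes, and lengthen the steps, while the residual is large.

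A \emph{pass of size $N$} from $y_0$ uses $\gamma=\rho/(3\Gamma N^{3/2})$ and $Z_0=0$. For $k=0,\dots,N-1$, step $k$ computes
\[y_{k+1}=\prox_{(k+1)\gamma g}(y_k-\gamma Z_k),\qquad R_k=(y_k-y_{k+1})/\gamma,\qquad Z_{k+1}=Z_k+\xi_k.\]
Here $\xi_k$ is the SFO answer at a uniform point $z_k$ of the segment $[y_k,y_{k+1}]$, for a uniform index in the window. If $\|R_k\|>3\Gamma\sqrt N$, the pass is \emph{aborted} after step $k$ and ends at $y_{k+1}$. If this never happens, it is \emph{completed} and ends at $y_N$. A pass is \emph{certified} if it is completed or has size $1$. The random points $z_k$ and the use of accumulated gradients as steps follow \citet{CMO}.

Let $N_0$ be the least power of two with $N_0\ge\max\{1,1200\Gamma^2/\delta^2\}$, and let
\[K=N_0+\big\lceil1200\,\Gamma\sqrt{N_0}\,Mh/(\rho w\delta^2)\big\rceil.\]

\begin{algorithm}[ht]
\caption{Self-adjusting prox-grad solver}\label{alg:lip}
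\textbf{Input.} Window average $S$, starting point $y$. Set $N=N_0$.\\
\textbf{General step.} While fewer than $2N_0+K$ steps have been made:
\begin{enumerate}
\item Run a pass of size $N$ from $y$, and replace $y$ by its endpoint;
\item If it was aborted, set $N\leftarrow\max\{1,N/2\}$; otherwise set $N\leftarrow\min\{N_0,2N\}$.
\end{enumerate}
\textbf{Output.} $(x,y)$, where $x$ is the endpoint of the last certified pass that ended within the first $2N_0+j$ steps, with $j$ uniform in $[K]$.
\end{algorithm}

\begin{theorem}[Local regret minimization]\label{thm:lreg}
Let $\nu=0$ and $\rho>0$. For all $\delta>0$ and $\sigma\ge0$, Algorithm~\ref{alg:outer} with the solver of Algorithm~\ref{alg:lip} satisfies \eqref{eq:reg}.
\end{theorem}

\begin{theorem}[Oracle queries]\label{thm:lcalls}
Every run of Algorithm~\ref{alg:lip} makes at most
\[3N_0+K=O\Big(\Big(1+\frac{\Gamma^2}{\delta^2}\Big)\Big(1+\frac{hM}{w\rho\delta}\Big)\Big)\]
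SFO calls.
\end{theorem}

The proofs are in Appendix~\ref{app:lip}.

\section{Min-max oracle complexity}\label{sec:lower}

We now show that these budgets cannot be reduced. For a target $\eps>0$, put $m_\eps=\min\{w,\eps^{-2}\}$ and
\[Q(\eps)=\begin{cases}\eps^{-1-1/\nu}\big(\Lambda_\nu(m_\eps)+\sigma^2\eps^{-2}\big),&\nu>0,\\[2pt](1+\sigma^2)\rho^{-1}\eps^{-3},&\nu=0.\end{cases}\]
Let $\underline Q=Q$, except that for $\nu=1/2$ the factor $\log^2(2m_\eps)$ is replaced by $\sqrt{\log(2m_\eps)}$.

\begin{theorem}[Regret versus oracle queries]\label{thm:main}
Fix $\nu\in[0,1]$, $M,G,H>0$ and $r\ge1$. There are $c,C,\eps_0>0$, depending only on these parameters, with the following property. Let $T\ge2w$, $4G/w\le\eps\le\eps_0$, $\sigma\ge0$ and $\eta>0$. If $\nu=0$, let $\eps^r\le\rho\le1$.
\begin{enumerate}
\item In every dimension, Algorithm~\ref{alg:outer} with $\delta=\eps/5$, $h=\lfloor\eps w/(4G)\rfloor$ and the appropriate solver has $\E[\reg_w(T)]\le\eps^2T$. It never makes more than $C(T/w)Q(\eps)$ calls.
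\item There are a dimension $n$, an indicator $g$ of a compact convex set, and an obliviously drawn random stream of losses with an SFO, satisfying our assumptions, such that every randomized learner making at most $c(T/w)\underline Q(\eps)$ calls in expectation has $\E[\reg_w(T)]>\eps^2T$.
\end{enumerate}
\end{theorem}

The choice $\eps=4G/w$ gives $h=1$ and the following consequence.

\begin{corollary}\label{cor:main}
For large $w$ and $T\ge2w$, and with $(4G/w)^r\le\rho\le1$ if $\nu=0$, the average number of calls per round needed for $\E[\reg_w(T)]\le16G^2T/w^2$ is given by Table~\ref{tab}. The upper bounds hold in each individual round.
\end{corollary}

The usual hard instances add up $K$ links. Such a sum can have H\"older constant of order $K^{(1-\nu)/2}$, which weakens the resulting bound when $\nu<1$. In Appendix~\ref{app:lower} we instead place the links at the leaves of a binary tree, and interpolate between subtrees over distances that grow with their height. The idea of this self-similar geometry comes from the example of \citet{W35}.

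\begin{remark}
Theorems~3.2 and~4.3 of \citet{HMC} state a total of $O(w^2)$ prox-grad steps, regardless of $T$. Their telescoping sum cancels $f_t(x_t)$ against $f_t(x_{t+w})$, and the count cannot hold in general. With exact gradients it would give optimal regret with $O(Tw+w^3)$ calls, contradicting Corollary~\ref{cor:main} for $\nu=1$ and $T\ge w^2$.
\end{remark}

\section{Conclusions and future work}

The smoothness of the losses determines the number of oracle calls needed for optimal local regret, while the order of the regret stays the same down to Lipschitz losses. We have not determined the power of the logarithm at $\nu=1/2$. Our methods also require the problem parameters as input, and our lower bounds use a dimension that grows with $1/\eps$. Parameter-free methods and the complexity in fixed dimension remain to be studied.

\appendix

\section{Fundamental properties}

\begin{lem}\label{lem:res}
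For $x\in\X$ and window averages $S,S'$,
\[\inf_{d\in\partial_\rho S(x)}\|\mathcal P_\eta(x;d)\|\le\res(x;S)\le\res(x;S')+\sup_{y\in\X,\,\|y-x\|\le\rho}\|\nabla S(y)-\nabla S'(y)\|.\]
\end{lem}
\begin{proof}
If $s\in\partial g(x)$, then $x=\prox_{\eta g}(x+\eta s)$. Nonexpansiveness of the prox operator gives $\|\mathcal P_\eta(x;d)\|\le\|d+s\|$. For the second inequality, use the same points and convex weights for $S$ and $S'$.
\end{proof}

\begin{lem}[From descent to regret]\label{lem:outer}
Suppose there is a constant $0<\alpha\le\delta^2w/(Mh)$ such that, for every window average $S$ and every $y\in\X$, the solver's output $(x,y^+)$ satisfies
\begin{equation}\label{eq:solver}
\E\res(x;S)^2\le\delta^2+\alpha\Delta,\qquad\text{where }\Delta=\E[\Phi(y)-\Phi(y^+)],\quad\Phi=S+g.
\end{equation}
Then Algorithm~\ref{alg:outer} satisfies \eqref{eq:reg}.
\end{lem}
\begin{proof}
We telescope as in \citet{HSZ}. Let $\Phi_u=S_{uh}+g$. Since \eqref{eq:solver} implies $\Delta\ge-\delta^2/\alpha$, each $g(y^u)$ is integrable by induction. We have $\Phi_0(y^0)\le M$, $\Phi_u\ge-M$, and $|\Phi_u-\Phi_{u-1}|\le2Mh/w$ on $\X$. Hence, on every sample path,
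\[\sum_u[\Phi_u(y^u)-\Phi_u(y^{u+1})]\le2M+2MT/w\le4MT/w.\]
Let $x^u$ be the point played after update $u$. Apply \eqref{eq:solver} conditionally on the history before each update. Since $h\lceil T/h\rceil\le2T$,
\[h\sum_u\E\res(x^u;S_{uh})^2\le2\delta^2T+4\alpha MhT/w\le6\delta^2T.\]
For $uh<t\le uh+h$, the Cauchy--Schwarz inequality gives
\[\sup_\X\|\nabla S_t-\nabla S_{uh}\|^2\le\frac h{w^2}\sum_{i=uh+1}^t\sup_\X\|\nabla f_i-\nabla f_{i-w}\|^2.\]
These terms sum over $t$ to at most $h^2\bar V_w/w^2$. Lemma~\ref{lem:res} and $(a+b)^2\le2a^2+2b^2$ now give \eqref{eq:reg}. If $h=1$ and $\rho=0$, only the gradients at $x_t$ are involved, which proves Remark~\ref{rem:V}.
\end{proof}

Both solvers make boundedly many nonexpansive steps with square-integrable inputs. Given the starting point, all second moments in the next two appendices are therefore finite.

\section{Proofs of Section~\ref{sec:holder}}\label{app:holder}

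\begin{proof}[Proof of Theorem~\ref{thm:hreg}]
By the choice of $L$, we have $Hd^\nu=\zeta(Ld/\zeta)^\nu$ for $d\ge0$. As $z^\nu\le1+z$ for $z\ge0$, it follows that for every $s\ge1$,
\begin{equation}\label{eq:young}
Hd^\nu\le\zeta+Ld,\qquad H^2d^{2\nu}\le s^{2\nu}(\zeta^2+L^2d^2/s^2).
\end{equation}
Put $p_k=(y_k-y_{k+1})/\gamma$ and $e_k=v_k-\nabla S(y_k)$. Let $P=\sum_{k<K}\E\|p_k\|^2$ and $E=\sum_{k<K}\E\|e_k\|^2$.

\emph{Estimation error.} The error of each batch has mean zero given everything that precedes it, so these errors are orthogonal in $L^2$. Each $e_k$ is a sum of such errors. A fresh estimate enters $q$ of the $e_k$, so the fresh estimates contribute at most $K\zeta^2$ to $E$.

A level-$\ell$ batch drawn at step $j$ enters $e_k$ exactly when $j\le k<j+2^\ell$. Apply \eqref{eq:young} with $s=2^\ell$ and $\|y_j-y_{j-s}\|^2\le s\gamma^2\sum_{i=j-s}^{j-1}\|p_i\|^2$. The conditional variance of this batch is at most
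\[\frac{H^2\|y_j-y_{j-s}\|^{2\nu}+2\sigma^2}{b_\ell}\le\frac{a_\ell}{b_\ell}\Big(\zeta^2+\frac1{16s}\sum_{i=j-s}^{j-1}\|p_i\|^2\Big).\]
Level $\ell$ has $K/2^{\ell+1}$ batches, and their intervals $[j-s,j)$ are disjoint. Also $\sum_\ell a_\ell/b_\ell\le1$ by the choice of $b_\ell$. Therefore
\begin{equation}\label{eq:E}
E\le\tfrac32K\zeta^2+P/16.
\end{equation}

\emph{Descent.} We have $p_k-v_k\in\partial g(y_{k+1})$. Convexity of $g$, (A2) and \eqref{eq:young} give
\begin{align*}
\Phi(y_{k+1})-\Phi(y_k)&\le\gamma\big(-\|p_k\|^2+\ip{e_k}{p_k}+\zeta\|p_k\|+\tfrac18\|p_k\|^2\big)\\
&\le\gamma\big(-\tfrac38\|p_k\|^2+\|e_k\|^2+\zeta^2\big).
\end{align*}
Summing and using \eqref{eq:E}, we obtain $5P\le64L\Delta+40K\zeta^2$.

\emph{Residual.} The same subgradient shows that
\[\res(y_{k+1};S)\le\|p_k-v_k+\nabla S(y_{k+1})\|\le\tfrac54\|p_k\|+\|e_k\|+\zeta.\]
Consequently
\[\sum_{k=1}^K\E\res(y_k;S)^2\le3\big(\tfrac{25}{16}P+E+K\zeta^2\big)\le5P+8K\zeta^2\le64L\Delta+48K\zeta^2.\]
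This gives \eqref{eq:solver} with $\alpha=64L/K$, and Lemma~\ref{lem:outer} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hcalls}]
The number of calls, divided by $K$, is at most
\[\frac{m+1+\sigma^2/\zeta^2}q+\sum_{\ell<J}\frac{b_\ell}{2^\ell}\le m^{1-1/(2\nu)}+\frac{\sigma^2}{\zeta^2}+A^2+3.\]
Moreover $A\le\sum_{\ell<J}2^{(\nu-1/2)\ell}+5\sigma/\zeta$ and $2^J\le2m^{1/(2\nu)}$. Thus $A^2=O_\nu(\Lambda_\nu(m)+\sigma^2/\zeta^2)$. Finally, $K\le64LMh/(w\delta^2)+q$.
\end{proof}

\section{Proofs of Section~\ref{sec:lip}}\label{app:lip}

For a pass of size $N$ aborted at step $k$, let $W=(\|R_k\|-G)^2/(N\Gamma^2)$, so that $W\ge4$. For a completed pass, let $W=0$. Put $\pi_N=\gamma N\Gamma^2/2=\rho\Gamma/(6\sqrt N)$.

\begin{lem}[One pass]\label{lem:pass}
The endpoint $y'$ of a pass of size $N$ from $y_0$ satisfies
\[\E[\Phi(y_0)-\Phi(y')]\ge\pi_N(\E W-1),\qquad\E\big[N\res(y';S)^2\mathbf 1_{\rm certified}\big]\le\Gamma^2(25+4\E W).\]
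\end{lem}
\begin{proof}
The prox step gives $R_k=Z_k+(k+1)s_{k+1}$ with $s_{k+1}\in\partial g(y_{k+1})$. Let $Y_0=0$ and $Y_k=Z_k+ks_k$, so that $Y_{k+1}=R_k+\xi_k$. For $k\ge1$, monotonicity of $\partial g$ gives $\ip{R_k}{s_{k+1}-s_k}\le0$. Hence, for all $k\ge0$,
\[\|R_k\|^2\le\ip{R_k}{Y_k}+\ip{R_k}{s_{k+1}}\le\tfrac12\|R_k\|^2+\tfrac12\|Y_k\|^2+\ip{R_k}{s_{k+1}},\]
and so
\[\|Y_{k+1}\|^2\le\|Y_k\|^2+2\ip{R_k}{\xi_k+s_{k+1}}+\|\xi_k\|^2.\]
Let $\E_k$ denote expectation given everything before $z_k$ is drawn. Then $\|\E_k\xi_k\|\le G$ and $\E_k\|\xi_k\|^2\le\Gamma^2$. By (A2) and convexity of $g$,
\[\Phi(y_{k+1})-\Phi(y_k)\le-\gamma\ip{R_k}{\E_k\xi_k+s_{k+1}}.\]
It follows that $\Phi(y_k)+\frac\gamma2\|Y_k\|^2-\frac\gamma2k\Gamma^2$ is a supermartingale. An abort at step $k$ is determined before $z_k$ is drawn, and in that event $\E_k\|Y_{k+1}\|^2\ge(\|R_k\|-G)^2$. Optional stopping gives the first claim.

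A completed pass has length at most $N\gamma\cdot3\Gamma\sqrt N=\rho$. All the $z_k$ then lie within $\rho$ of $y_N$, so
\[N\res(y_N;S)\le\Big\|Ns_N+\sum_{k<N}\nabla S(z_k)\Big\|\le\|R_{N-1}\|+G+\Big\|\sum_{k<N-1}(\nabla S(z_k)-\xi_k)\Big\|.\]
The last sum, stopped at an abort, is a martingale with second moment at most $N\Gamma^2$. Thus $N\res(y';S)\mathbf 1_{\rm completed}$ has $L^2$ norm at most $5\Gamma\sqrt N$. For an aborted pass of size $1$, we have $s_1=R_0$ and $\|R_0\|>3G$. Therefore $\res(y';S)^2\le(\|R_0\|+G)^2\le4\Gamma^2W$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lreg} and~\ref{thm:lcalls}]
A run makes at most $3N_0+K\le4K$ steps, with one call each. This proves Theorem~\ref{thm:lcalls}, and shows that at most $4K/N_0$ passes of size $N_0$ are completed.

The size starts at $N_0$. So each completed pass of size $N<N_0$ can be matched with a distinct earlier aborted pass of size $2N$. Since $W\ge4$ on aborted passes and $\pi_N=\sqrt2\pi_{2N}$, sums over all passes of the run satisfy
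\[\sum1\le\frac12\sum W+\frac{4K}{N_0},\qquad\sum\pi_N\le\frac{1+\sqrt2}4\sum\pi_NW+\frac{4K}{N_0}\pi_{N_0}.\]
Let $X=\E\sum W$. Whether a pass is run, and its size, are known before it starts. We may thus sum the first claim of Lemma~\ref{lem:pass}. Using $\pi_N\ge\pi_{N_0}$, we find
\[\Delta\ge\pi_{N_0}(X/3-4K/N_0),\qquad\text{that is,}\qquad X\le3\Delta/\pi_{N_0}+12K/N_0.\]

Every uncertified pass halves the size. The first certified pass therefore ends within $2N_0$ steps, so $x$ is well defined. For the same reason, a certified pass of size $N$ is selected for at most $2N+N+\dots+1<4N$ values of $j$. The second claim of Lemma~\ref{lem:pass} now gives
\begin{align*}
\E\res(x;S)^2&\le\frac{4\Gamma^2}K\,\E\sum(25+4W)\le\frac{4\Gamma^2}K\Big(\frac{33}2X+\frac{100K}{N_0}\Big)\\
&\le\frac{1188\,\Gamma\sqrt{N_0}}{\rho K}\,\Delta+\frac{1192\,\Gamma^2}{N_0}.
\end{align*}
By the choice of $N_0$ and $K$, this implies \eqref{eq:solver}. Lemma~\ref{lem:outer} concludes the proof.
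\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By \eqref{eq:reg} and $\bar V_w\le4G^2T$, the expected regret is at most $(12/25+1/2)\eps^2T$. We have $h/w=\Theta(\eps)$, so there are $O(T/(w\eps))$ updates. By Theorems~\ref{thm:hcalls} and~\ref{thm:lcalls}, each makes $O(\eps Q(\eps))$ calls; here we use $m^{1/(2\nu)}=O(\eps^{-1/\nu})$ for $\nu>0$, and $\rho\le1$ for $\nu=0$.
\end{proof}

The rest of this appendix proves part (2). We build functions to be \emph{maximized}, and all estimates are on the nonnegative orthant. Fix smooth nondecreasing $\chi,\beta,\varphi:\R\to\R$, with bounded first and second derivatives, such that
\begin{itemize}
\item $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$;
\item $\beta=0$ on $(-\infty,1/4]$, $\beta'\ge1$ on $[1/2,5]$, and $\beta\le6$;
\item $\varphi(s)=s$ for $s\le2$, $\varphi'\le1$, and $\varphi\le3$.
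\end{itemize}

\subsection{A recursive chain}
A \emph{link} is a $C^1$ function $U(u,e)$ of $u\in\R^m$ and $e\in\R$. Fix $\theta\in(0,1)$. Let $\lambda_\ell=2^{\theta\ell}$, $B_0=6$ and $B_{\ell+1}=2B_\ell+12\lambda_\ell$, so that $B_\ell\le C2^\ell$. Constants $C$ may depend on $\theta$ and on the H\"older exponents in use.

Set $F_0=U$. Given two arguments $z',z''$ of $F_\ell$, with last coordinates $c$ and $e$ respectively, put $q=\chi(c/\lambda_\ell)$ and
\begin{equation}\label{eq:chain}
F_{\ell+1}(z',z'')=(1-q)F_\ell(z')+q\big(B_\ell+F_\ell(z'')\big)+\lambda_\ell\beta(c/\lambda_\ell)+\lambda_\ell\beta(e/\lambda_\ell).
\end{equation}
For $K=2^\ell$, we call $F=F_\ell$ the \emph{chain of length $K$}. Its argument consists of $K$ \emph{stages} $(u_1,e_1),\dots,(u_K,e_K)$. The map $U\mapsto F$ is affine.

\begin{lem}[Regularity]\label{lem:regular}
If $|U|,\|\nabla U\|\le\kappa$ with $\kappa\ge1$, then $|F|\le\kappa+CK$ and $\|\nabla F\|\le C(\kappa+K^{1-\theta})$. If also $\|\nabla^2U\|\le\kappa$, then $\nabla F$ is $\nu'$-H\"older with constant $C\kappa$ for every $\nu'\in(0,1]$ with $\theta(1+\nu')>1$. The linear part of $U\mapsto F$, applied to $U$, has gradient at most $C\kappa$.
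\end{lem}
\begin{proof}
Induction gives $|F_\ell|\le\kappa+B_\ell$. Write
\[\nabla F_{\ell+1}=(1-q)\nabla F_\ell(z')+q\nabla F_\ell(z'')+\Xi,\]
where $\Xi$ is $(B_\ell+F_\ell(z'')-F_\ell(z'))\nabla q$ plus the gradient of the two $\beta$ terms. With $G_\ell=\sup\|\nabla F_\ell\|$, we obtain $G_{\ell+1}\le G_\ell+C(\kappa+2^\ell)/\lambda_\ell$. This gives the gradient bound, and in particular $G_\ell\le CA_\ell$ with $A_\ell=\kappa2^\ell/\lambda_\ell$. For the linear part, delete $B_\ell$ and the $\beta$ terms. Its values then stay within $\kappa$, and the increments $C\kappa/\lambda_\ell$ are summable.

A map that is bounded by $A$ and $(A/\lambda)$-Lipschitz has $\nu'$-H\"older constant at most $2A\lambda^{-\nu'}$. With $\lambda=\lambda_\ell$, this applies to $q$ with $A=C$, and to $\Xi$ with $A=CA_\ell$. The first two terms of $\nabla F_{\ell+1}$ form a convex combination. So the H\"older constants satisfy $H_0\le2\kappa$ and
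\[H_{\ell+1}\le H_\ell+C(G_\ell+A_\ell)\lambda_\ell^{-\nu'}\le H_\ell+C\kappa2^{(1-\theta(1+\nu'))\ell}.\]
These increments are summable as well.
\end{proof}

\begin{lem}[Locality]\label{lem:local}
On the set where $e_k<1/4$ for all $k\ge j$, we have $F=A+\Theta\,U(u_j,e_j)$, where $A$ and $\Theta$ depend only on the stages before $j$.
\end{lem}
\begin{proof}
Use induction in \eqref{eq:chain}. The last term vanishes on this set. If stage $j$ lies in $z'$, then $c<1/4$ and $F_{\ell+1}=F_\ell(z')$. If it lies in $z''$, then everything other than $F_\ell(z'')$ depends only on $z'$.
\end{proof}

We use two links. Let $\psi(u)=\frac1m\sum_{i=1}^m\varphi(\sqrt m\,u^i)$, where $u^i$ are the coordinates of $u$. This function is $1$-Lipschitz, and its Hessian is bounded by an absolute constant. Let $\tau=1/(40m)$. For odd $m$, define
\[\mu(u)=\E\operatorname*{median}_{i\in[m]}\Big(\sqrt m\,u^i+\frac i{4m}+\omega^i\Big),\]
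where $\omega$ has a smooth density supported in $[0,\tau]^m$. Then $\mu$ is smooth, and $\partial_i\mu$ is $\sqrt m$ times the probability that entry $i$ is the median. The \emph{smooth link} and the \emph{median link} are
\[U^{\rm s}=\psi(u)+\chi(8\psi(u))\varphi(e),\qquad U^{\rm m}=\varphi(\mu(u))+\chi(8\psi(u))\varphi(e).\]
Both take values in $[0,6]$ and are nondecreasing in each coordinate.

\begin{lem}[Slope]\label{lem:slope}
For either link, $\nabla F\ge0$ coordinatewise. If $z\ge0$ has $e_K\le1$, there is a vector $d\ge0$ with $\|d\|\le1$ and $\ip zd\le10\sqrt m+4K$, such that $\ip{\nabla F(\tilde z)}d\ge1/2$ for all $\tilde z\ge0$ within distance $1/8$ of $z$.
\end{lem}
\begin{proof}
Induction gives $0\le F_\ell\le B_\ell$. Hence $B_\ell+F_\ell(z'')-F_\ell(z')\ge0$, and every term of $\nabla F_{\ell+1}$ is nonnegative. We prove the second claim for $F_\ell$ under the weaker hypothesis that its last coordinate $e$ is at most $\lambda_\ell$.

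Let $\ell=0$. If $\psi(u)\ge1/2$, then $\chi(8\psi)=1$ and $\varphi'(\tilde e)=1$ on the ball, and we take the direction of $e$. Otherwise $\psi(\tilde u)<5/8$ on the ball, so more than $7m/12$ indices have $\sqrt m\,\tilde u^i\le3/2$. Take $d^i=m^{-1/2}\mathbf 1\{u^i\le10\}$, whose support contains every index with $\sqrt m\,\tilde u^i\le2$. Then $\ip{\nabla\psi}d\ge7/12$. The median is below $3/2+1/4+\tau<2$ for every $\omega$, so it is attained on the support of $d$. Thus $\ip{\nabla(\varphi\circ\mu)}d=1$.

For the inductive step, let $e\le\lambda_{\ell+1}\le2\lambda_\ell$. If $e\ge\lambda_\ell$, or if $c\in[\lambda_\ell,4\lambda_\ell]$, take the direction of that coordinate. Its $\beta$ term has slope at least $1$ on the ball. If $c<\lambda_\ell$, then $q=0$ on the ball, and we use the vector for $z'$. In the remaining case $c>4\lambda_\ell$ and $e<\lambda_\ell$. Then $q=1$ on the ball, and we use the vector for $z''$.
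\end{proof}

\subsection{Three hard families}
Each family consists of $w$ chains, indexed by $l\in[w]$, and an oracle.
\begin{enumerate}
\item[(a)] Let $m\le w$ and $b=\lfloor w/m\rfloor$. Let $i(l)\in[m]$ be congruent to $l$ modulo $m$. Chain $l$ has the link
\[U^{\rm s}+\sqrt m\Big(\frac w{mb}\mathbf 1\{l\le mb\}\,\varphi(u^{i(l)})-\frac1m\sum_{i=1}^m\varphi(u^i)\Big).\]
These links average to $U^{\rm s}$. The oracle is exact.
\item[(b)] Let $m=1$, and let all chains have the link $U^{\rm s}$. The oracle draws $\xi\sim{\rm Bernoulli}(p)$ and returns the gradient of the chain with link $U^{\rm s}+(\xi/p-1)\varphi(u)$, in the manner of \citet{ACD}. It is unbiased, and by Lemma~\ref{lem:regular} its variance is at most $C(1-p)/p$.
\item[(c)] All chains have the link $U^{\rm m}$. The oracle is exact.
\end{enumerate}
Lemma~\ref{lem:regular} applies to the $w$ chains with $\kappa=C\sqrt m$, including its H\"older bound in (a) and (b). Lemma~\ref{lem:slope} applies to their average.

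We describe a procedure that discloses coordinates to the learner. At any time there is a current stage $j$. All earlier stages are disclosed, and so are at most $m/16$ coordinates of $u_j$. Each call \emph{names} at most one further coordinate of $u_j$, which is then disclosed. Once more than $m/16$ coordinates of $u_j$ are disclosed, so is the whole stage, and $j$ increases. The named coordinate is:
\begin{itemize}
\item in (a), the coordinate $i(l)$;
\item in (b), the only coordinate of $u_j$ if $\xi=1$, and none if $\xi=0$;
\item in (c), an undisclosed $i$ with $|i/(4m)-\mu^0|\le2\tau$, if there is one. Here $\mu^0$ is the median computed with $\omega=0$ and with undisclosed coordinates set to zero. There is at most one such $i$, because $4\tau<1/(4m)$.
\end{itemize}
Call a coordinate \emph{dormant} if its value is below $\tau/\sqrt m$.

\begin{lem}[Disclosure]\label{lem:disclose}
If all undisclosed coordinates of a query are dormant, then the answer is supported on the disclosed and named coordinates, and is determined by their values, the index $l$ and the seed. With probability at least $3/4$, the coordinate $e_K$ remains undisclosed during the first $N_*$ calls, where $N_*=Km/16$ in \textup{(a)} and \textup{(c)}, and $N_*=K/(4p)$ in \textup{(b)}.
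\end{lem}
\begin{proof}
By Lemma~\ref{lem:local}, it suffices to examine the link at stage $j$. There $\psi\le3/16+\tau<1/4$, so the term containing $e_j$ vanishes. In (a), a dormant coordinate $i\ne i(l)$ contributes $\varphi(\sqrt m\,u^i)/m-\varphi(u^i)/\sqrt m=0$. In (b), the link vanishes when $\xi=0$. In (c), the median lies in $[\mu^0,\mu^0+2\tau]$ for all $\omega$ and all dormant values. Each undisclosed, unnamed entry stays strictly on one side of this interval, so it does not affect the median.

In (a) and (c), each stage takes more than $m/16$ calls. In (b), disclosing $e_K$ takes $K$ draws with $\xi=1$, and Markov's inequality applies.
\end{proof}

\subsection{The online instance}
Let $a=12\eps$ and $R>0$, with $R\ge8\rho$. Let $g$ be the indicator of $\X=\{x\in\R^n:x\ge0,\ \|x\|\le D\}$. Put $n_0=K(m+1)$. For an injection $\iota:[n_0]\to[n]$, let $x_\iota$ be the corresponding subvector of $x$.

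Divide the horizon into $\lfloor T/2w\rfloor\ge T/(4w)$ blocks of $2w$ rounds, with zero losses in any remaining rounds. For each block, draw an independent uniform $\iota$, and set
\[f_t(x)=-aR\,F^{(l)}(x_\iota/R),\qquad l\equiv t\pmod w,\]
where $F^{(l)}$ is chain $l$ of the family. The oracle is scaled in the same way.

\begin{lem}\label{lem:online}
Suppose $\|\nabla f_t\|\le G$ on the orthant. If $D$, and then $n$, are large enough, every learner making at most $N_*T/(32w)$ calls in expectation has $\E[\reg_w(T)]>\eps^2T$.
\end{lem}
\begin{proof}
Consider one of the last $w$ rounds of a block, so that $S_t$ is the scaled average chain. Suppose that the coordinate $e_K$ of $x_\iota/R$ is dormant at the play $x$. Take $d$ from Lemma~\ref{lem:slope}, embedded in $\R^n$ by $\iota$. Every $v\in-\partial_\rho S_t(x)$ satisfies $v\ge0$, $\|v\|\le G$ and $\ip vd\ge a/2$. The projection of $x+\eta v$ onto $\X$ is $(x+\eta v)/s$, with $1\le s\le1+\eta G/D$. Hence, for large $D$,
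\begin{equation}\label{eq:large}
\|\mathcal P_\eta(x;-v)\|\ge\frac{\ip vd}s-\frac GD\ip xd\ge\frac a{2s}-\frac{GR(10\sqrt m+4K)}D\ge\frac a4.
\end{equation}

Fix a block. Condition on the earlier blocks and on the learner's random bits. Simulate the block until it ends or the learner attempts to exceed $N_*$ calls. To answer a call to a loss of this block, apply the disclosure procedure, set all still undisclosed coordinates of the query to zero, evaluate the oracle, and keep only the disclosed components. Calls to earlier blocks are answered truthfully and do not involve $\iota$.

The simulation reads $\iota$ only at disclosed coordinates. Given its history, each undisclosed coordinate therefore has a uniform position among at least $n-n_0$ places. A point of $\X$ has at most $mD^2/(R\tau)^2$ entries of size at least $R\tau/\sqrt m$. So the probability that some query or play has an undisclosed coordinate that is not dormant is at most
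\[\frac{(N_*+2w)\,n_0\,mD^2}{(R\tau)^2(n-n_0)}\le\frac18\]
for large $n$. Outside this event, Lemma~\ref{lem:disclose} shows that the simulation agrees with the true interaction.

Let $Y$ be the number of calls made in the block. We conclude that \eqref{eq:large} holds in all of its last $w$ rounds with probability at least $5/8-\mathbb P(Y>N_*)$. By Markov's inequality, $\mathbb P(Y>N_*)$ averages to at most $1/8$ over the blocks. Therefore
\[\E[\reg_w(T)]\ge\frac12\cdot\frac T{4w}\cdot\frac{wa^2}{16}=\frac98\eps^2T.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
It remains to choose the parameters. If $\nu>0$, fix $\theta<1$ with $\theta(1+\nu/2)>1$, and take $R=(C_1\sqrt m\,a/H)^{1/\nu}$. For large $C_1$, Lemma~\ref{lem:regular} gives (A3). If $\nu=0$, fix $\theta<1$ with $(1-\theta)(1+r)<1$, and take $R=8\rho$.

We always take $m\le c_1\eps^{-2}$, and let $K$ be the largest power of two not exceeding $c_2/(aR)$. For small $c_1$ we have $R\le8$, so $K\ge1$ for small $\eps_0$. By Lemma~\ref{lem:regular},
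\[|f_t|\le CaR(\sqrt m+K),\qquad\|\nabla f_t\|\le Ca(\sqrt m+K^{1-\theta}).\]
We have $K=O(\eps^{-1-1/\nu})$ if $\nu>0$, and $K=O(\eps^{-1-r})$ if $\nu=0$. In both cases $aK^{1-\theta}\to0$ as $\eps\to0$. Hence (A1) and (A2) hold when $c_1,c_2$, and then $\eps_0$, are small enough. We apply Lemma~\ref{lem:online} to the three families.
\begin{itemize}
\item Family (b), with $p=\min\{1,Ca^2/\sigma^2\}$, has variance at most $\sigma^2$. It gives $N_*=\Omega((1+\sigma^2\eps^{-2})/(\eps R))$, where $R=\Theta(\eps^{1/\nu})$ or $R=8\rho$.
\item For $\nu>0$, family (a) with $m=\min\{w,\lfloor c_1\eps^{-2}\rfloor\}$ gives $N_*=\Omega(m_\eps^{1-1/(2\nu)}\eps^{-1-1/\nu})$.
\item For $\nu=0$, family (c) with the largest odd $m\le c_1\eps^{-2}$ gives $N_*=\Omega(\rho^{-1}\eps^{-3})$.
\end{itemize}
The larger of the two applicable bounds proves the theorem for $\nu\ne1/2$, and gives the noise term for $\nu=1/2$.

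Finally, let $\nu=1/2$, so that $\theta>4/5$. Keep $m=\min\{w,\lfloor c_1\eps^{-2}\rfloor\}$, and put $J=1+\lfloor\log_2m\rfloor$ and $a'=a/\sqrt J$. Let $f_t$ be the sum of $J$ losses from family (a), placed on disjoint coordinates by one uniform injection. For $0\le j<J$, loss $j$ has parameters
\[m_j=2^j,\qquad a_j=a',\qquad R_j=C_2m_ja'^2,\]
and its length $K_j$ is the largest power of two not exceeding $c_2/(Ja'R_j)$.

Apply Lemma~\ref{lem:regular} with the exponents $1$ and $1/4$. Over a distance $s$, the gradient of loss $j$ changes by at most
\[C\sqrt{m_j}\,a'\min\{s/R_j,(s/R_j)^{1/4}\}=C\sqrt{s/C_2}\,\min\{(s/R_j)^{1/2},(R_j/s)^{1/4}\}.\]
The $R_j$ form a geometric sequence, so the sum over $j$ is at most $H\sqrt s$ for large $C_2$. For small $c_1$ we have $R_j\le1$, and thus $K_j\ge1$ for small $\eps_0$. The values of $f_t$ are then bounded by $C(a\sqrt m+c_2)$, and its gradients by $Ca(\sqrt m+\sqrt J\,K_0^{1-\theta})$. Since $J=O(\log(1/\eps))$ and $K_0=O(\sqrt J\eps^{-3})$, (A1) and (A2) hold as before.

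Run the disclosure procedure in all $J$ chains at every call. No chain has its last coordinate disclosed within
\[N_*=\min_jK_jm_j/16=\Omega\big(1/(Ja'^3)\big)=\Omega(\sqrt J\,\eps^{-3})\]
calls. Combine the vectors of Lemma~\ref{lem:slope} into $d=J^{-1/2}(d_0,\dots,d_{J-1})$. Then $\|d\|\le1$, and the slope along $d$ is at least $\sqrt J\,a'/2=a/2$. The quantity $\ip xd$ is still bounded independently of $D$. The proof of Lemma~\ref{lem:online} therefore applies, with the union bound taken over all $J$ chains, and gives the remaining term of $\underline Q$.
\end{proof}

\end{document}
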